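\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\def\s{\mathcal}\def\R{\mathbb{R}}\def\dK{d_{\mathrm K}}\def\hth{\hat\theta}

\begin{document}
\begin{center}
{\Large\bf How Good Is the Best Subsample?\\[1mm] A Logarithmic Rate for Selection by Kolmogorov Distance}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\quad Xiong (2014) proposed a robust estimator that keeps the $m$ observations out of $n$ whose empirical distribution is closest to a parametric family in Kolmogorov distance. It can be consistent under a fixed proportion of outliers. We determine its accuracy for univariate data. Under arbitrary contamination it converges to the members of the family that have the largest weight in the contaminated population. If enough of the line is free of outliers and a fixed fraction of the good observations is discarded, its error is of exact order $1/\log n$. This includes the case of no outliers at all. The limit law is that of the minimizer of a max-stable process. It has an explicit density, and for a normal mean it is normal. The theorem also covers lighter trimming, and shows that the estimator is $\sqrt n$-consistent if and only if $m$ falls short of the number of good observations by $O(\sqrt n)$. On clean data, therefore, the global solution can be infinitely less accurate than a crude random search, contrary to the better solution principle. Maximizing the subsample size under a constraint on the fit restores the parametric rate.

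\vspace{2mm}\noindent{\bf KEY WORDS:} Best subsample selection; Better solution principle; Max-stable process; Minimum distance estimation; Mixture index of fit; Trimming.

\section{Introduction}

A common way to resist outliers is to fit a model to the part of the sample that it fits best. Xiong (2014) introduced a method of this kind in his study of the \emph{better solution principle} (BSP), the belief that a smaller objective value brings better statistical properties. Let $\hat H_{\s A}$ be the empirical distribution function of $\{X_i\}_{i\in\s A}$, and let $\dK$ be the Kolmogorov distance. The method solves
\begin{equation}\label{prob}
\min_{\s A\subset\{1,\ldots,n\},\ |\s A|=m}\ \inf_{\theta\in\Theta}\dK(\hat H_{\s A},F_\theta)
\end{equation}
and reports the minimizing parameter $\hth$. Xiong proved that $\hth$ is strongly consistent in a contaminated model under an identifiability condition, but gave no rate.

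How accurate is $\hth$? One might expect the rate $n^{-1/2}$ of the full-sample minimum distance estimator (Pollard 1980) and of the minimum covariance determinant estimator of location (Butler, Davies, and Jhun 1993), or at worst the rate $n^{-1/3}$ of least median of squares (Kim and Pollard 1990). The answer is very different. For a clean sample from $N(\theta_0,1)$ and $m=\lfloor n/2\rfloor$, we prove that
\begin{equation}\label{head}
(\log n)(\hth-\theta_0)\to N(0,\,\sigma_*^2)\quad\text{in distribution},\qquad \sigma_*\approx0.594 .
\end{equation}
The reason is that selection can remove any surplus of observations but cannot fill a shortage. The objective value is thus set by a few sparsely populated intervals, each holding $O(\log n)$ observations, and $\hth$ is fitted to those intervals alone.

The closest earlier results concern the optimal \emph{value} for a \emph{fixed} target distribution. \'Alvarez-Esteban et al.\ (2012) showed that trimming over-fits in Wasserstein distance. For fractional trimming, del Barrio, Inouzhe, and Matr\'an (2020) gave a formula for the trimmed Kolmogorov distance. They also recorded the bound $o_p((\log n)^\nu/n)$, $\nu>1$, which they attribute to del Barrio and Matr\'an (2013). Bilyk and Steinerberger (2025) showed that deleting $k$ points achieves distance $O(\log n/k)$; see Dwivedi et al.\ (2019) for online thinning. Such bounds cannot locate $\hth$, because at the scale of \eqref{head} the parameter changes the objective only by a factor $1+O_p(1/\log n)$. Ma et al.\ (2024) found a logarithmic rate for another minimum Kolmogorov distance estimator, in a missing data problem. Their rate is a worst-case one that no estimator can improve, whereas \eqref{head} is caused by the optimization itself. We know of no earlier rate or limit law for $\hth$.

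Section \ref{sec:def} reduces \eqref{prob} to a problem about intervals. Section \ref{sec:first} finds the limit of $\hth$ for every contamination distribution. Section \ref{sec:second} proves the main result, Theorem \ref{th:main}, which gives the rate and the limit law for a vector parameter. Section \ref{sec:bsp} draws the consequences for BSP and gives a remedy, and Section \ref{sec:dis} is a discussion.

\section{The objective function and its deficits}\label{sec:def}

We use Xiong's model on the real line. The observations $X_1,\ldots,X_n$ are independent; $l$ of them have distribution $F_0=F_{\theta_0}$ and the others have distribution $G$. Throughout,
$$m\leqslant l,\qquad l/n\to1-\epsilon,\qquad m/n\to\tau\in(0,1-\epsilon],$$
and $\epsilon=0$ means that $l=n$. Distribution functions are identified with measures, and every $F_\theta$ is continuous. Put $H=(1-\epsilon)F_0+\epsilon G$. Let $N$ be the counting measure of the sample, with mean $\Lambda=lF_0+(n-l)G$. The letter $I$ always denotes an open interval, and $C,c$ are positive constants that may change from line to line.

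\subsection{A matching bound}

Call $\nu(I)-N(I)$ the \emph{$\nu$-deficit} of $I$, and let $\Delta(\nu,J)$ be its supremum over $I\subset J$. Define
$$D_n(\theta)=m\min_{|\s A|=m}\dK(\hat H_{\s A},F_\theta),\qquad \Delta_n(\theta)=\Delta(mF_\theta,\R),$$
so that $\hth$ minimizes $D_n$. Let $B_n(\theta)\geqslant0$ be the supremum of the $mF_\theta$-deficits of half-lines. With $Y_\theta(x)=mF_\theta(x)-N((-\infty,x])$, the deficit of $(x,y)$ is $Y_\theta(y-)-Y_\theta(x)$. The next lemma is an integer counterpart of the formula of del Barrio, Inouzhe, and Matr\'an (2020).

\begin{lemma}\label{lem:hall}
Suppose that $d\geqslant B_n(\theta)+1$ and that $[Y_\theta(y-)-d,\ Y_\theta(x)+d]$ contains an integer for all $x<y$. Then $D_n(\theta)\leqslant d$. Moreover, for every $\theta$,
\begin{equation}\label{sand}
\Delta_n(\theta)\leqslant2D_n(\theta)\leqslant\max\{\Delta_n(\theta)+1,\ 2B_n(\theta)+2\}.
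\end{equation}
\end{lemma}

\begin{proof}
We drop $\theta$. Let $E_j=\{x:\ j-d\leqslant mF(x)\leqslant j-1+d\}$ for $j=1,\ldots,m$. Suppose that distinct observations can be chosen from $E_1,\ldots,E_m$. At most $mF(x)+d$ of them are $\leqslant x$, and at most $m-mF(x)+d$ are $>x$, so $D_n\leqslant d$. By Hall's marriage theorem, it suffices to check that
$$E=E_j\cup\cdots\cup E_k=\{x:\ j-d\leqslant mF(x)\leqslant k-1+d\}$$
satisfies $N(E)\geqslant k-j+1$ for all $j\leqslant k$. Indeed, any union of the $E_j$ splits into disjoint sets of this form.

If $E=\R$ there is nothing to prove. If $E$ is a left half-line, then $N(E)\geqslant k-1+d-B_n\geqslant k$. If it is a right half-line, then $N(E)\geqslant m-j+1$ in the same way. If $E$ is compact, take $(x,y)\supset E$ with $N((x,y))=N(E)$, and let $z$ be the integer given by the hypothesis. Then
$$z+N((-\infty,x])\leqslant mF(x)+d<j,\qquad z+N((-\infty,y))\geqslant mF(y)-d>k-1 .$$
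The left sides are integers, so $N(E)\geqslant k-j+1$.

The upper bound in \eqref{sand} follows because a closed interval of length one contains an integer. The lower bound follows from $mF(I)-N(I)\leqslant m[F(I)-\hat H_{\s A}(I)]$.
\end{proof}

\subsection{Deficits of a Poisson process}

For $\rho>0$ define $\kappa=\kappa(\rho)$ and $\mu=\mu(\rho)$ by
\begin{equation}\label{kappa}
\rho=\int_0^1e^{-\kappa t}dt=\frac{1-e^{-\kappa}}{\kappa},\qquad \mu=\rho-e^{-\kappa}.
\end{equation}
Both functions are smooth. For $\rho<1$ bounded away from zero they are positive, with $\kappa\asymp\mu\asymp1-\rho$. As $\rho\uparrow1$, $\kappa\sim2(1-\rho)$ and $\mu\sim1-\rho$. Since $\log\rho$ is convex and decreasing in $\kappa$, $\kappa$ is convex and decreasing in $\log\rho$. Its derivative is $-\rho\kappa/\mu$. Hence, for bounded $t$,
\begin{equation}\label{tan}
0\leqslant\kappa(\rho e^t)-\kappa\,(1-\rho t/\mu)\leqslant Ct^2 .
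\end{equation}

Let $\Pi$ be a Poisson process of unit rate. Put $U_t=\rho t-\Pi_t$ and $W_T(\rho)=\sup_{0\leqslant s\leqslant t\leqslant T}(U_t-U_s)$. For fixed $\rho$, the Gumbel limit below and its proof by cycles go back to Iglehart (1972); see also Karlin and Dembo (1992). We include a proof because $\rho$ may tend to one.

\begin{lemma}\label{lem:poi}
Let $\rho<1$ and $u>0$.\\
(i) $P(\sup_tU_t\geqslant u)=e^{-\kappa u}$.\\
(ii) $P(W_T\geqslant u)\leqslant T\kappa(1-\rho)/(e^{\kappa u}-1-\kappa u)$.\\
(iii) If $\rho$ and $T$ vary so that $\rho$ is bounded away from zero and $T\kappa\mu\to\infty$, then $P(\kappa W_T-\log(T\kappa\mu)\leqslant z)\to\exp(-e^{-z})$.
\end{lemma}

\begin{proof}
(i) The martingale $e^{\kappa U_t}$ has no upward jumps and tends to zero.

(ii) Let $\varphi(y)=e^{\kappa y}-1-\kappa y\geqslant0$. The generator of $U_t-\inf_{s\leqslant t}U_s$ sends $\varphi$ to
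$$\rho\varphi'(y)+\varphi((y-1)^+)-\varphi(y)\leqslant\rho\varphi'(y)+\varphi(y-1)-\varphi(y)=\kappa(1-\rho).$$
Apply Dynkin's formula at the minimum of $T$ and the hitting time of $u$.

(iii) Let $\zeta=\inf\{t:U_t<0\}$. By time reversal and (i), for $g\geqslant0$,
$$E\int_0^\zeta g(U_t)\,dt=E\int_0^\infty g(U_t)1\{U_t=\textstyle\sup_{s\leqslant t}U_s\}\,dt=\displaystyle\frac1\rho\int_0^\infty g(y)e^{-\kappa y}dy .$$
Thus $E\zeta=1/(\rho\kappa)$. Jumps occur at unit rate, so the choice $g(y)=e^{\kappa(y-1)}1\{y<1\}$ gives $Ee^{\kappa U_\zeta}=e^{-\kappa}/\rho=1-\mu/\rho$. Let $p$ be the probability that $U$ reaches $u$ before $\zeta$. Optional stopping gives $\mu/\rho\leqslant e^{\kappa u}p\leqslant\mu/\rho+p$. For $\kappa u=\log(T\kappa\mu)+z$ we obtain $T\rho\kappa p\to e^{-z}$.

Wald's second identity gives $E[U_\zeta+(1-\rho)\zeta]^2=E\zeta$. As $|U_\zeta|\leqslant1$, we get $E\zeta^2=O(\kappa^{-3})$. The successive new minima of $U$ cut time into i.i.d.\ cycles. The total length of $\lfloor aT\rho\kappa\rfloor$ cycles has mean $(a+o(1))T$ and variance $O(T/\kappa^2)=o(T^2)$. The probability that none of them reaches height $u$ tends to $\exp(-ae^{-z})$. Let $a\to1$ from both sides.
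\end{proof}

Let $P^*$ be the law under which the numbers of good observations and of outliers are independent Poisson variables with means $l$ and $n-l$. A Poisson law with an integer mean has that mean as a median. Therefore
\begin{equation}\label{depoi}
P(E)\leqslant4P^*(E)
\end{equation}
for every event $E$ preserved by deleting observations, and for every event preserved by adding them. Under $P^*$, $N$ is a Poisson process with intensity $\Lambda$. If $\nu$ has no atoms and $\nu\leqslant\rho\Lambda$ on $J$, we may thin $N$ to intensity $\nu/\rho$ and change time. Then Lemma \ref{lem:poi}(ii), with $T=\nu(J)/\rho$, bounds $\Delta(\nu,J)$. Lemma \ref{lem:poi}(i) bounds the deficits of the intervals with a given left, or right, endpoint.

\section{The limit under arbitrary contamination}\label{sec:first}

Define
$$\pi(\theta)=\max\{p:\ pF_\theta\leqslant H\text{ as measures}\},\qquad \alpha_p(\theta)=\sup_I\,[pF_\theta(I)-H(I)].$$
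Then $\alpha_p(\theta)>0$ if and only if $p>\pi(\theta)$.

\begin{assumption}\label{as:1}
$\Theta\subset\R^q$ is open. The $F_\theta$ are concentrated on an open interval $\s X$, with densities $f_\theta(x)$ that are positive and continuous on $\Theta\times\s X$. There is a compact $K\subset\Theta$ with $\inf_{\theta\notin K}\alpha_\tau(\theta)>0$.
\end{assumption}

The last condition holds for every $G$ in location and location-scale families on $\R$, and in scale families on $(0,\infty)$. As $\theta$ leaves compact sets, $F_\theta$ then escapes to infinity or collapses to a point along subsequences. So some open interval of negligible $H$-mass has $F_\theta$-mass at least $1/2-o(1)$.

Under Assumption \ref{as:1}, $D_n$ and $\alpha_p$ are continuous and $\pi$ is upper semicontinuous. Also $\pi(\theta_0)\geqslant1-\epsilon\geqslant\tau$, while $\pi<\tau$ outside $K$. So $\pi$ attains its maximum $\pi^*$ on a compact set $\Theta^*$. The number $1-\pi^*$ is the mixture index of fit of Rudas, Clogg, and Lindsay (1994).

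Choosing $m$ good observations shows that $D_n(\theta_0)=O_p(\sqrt n)$. By \eqref{sand} and the Glivenko--Cantelli theorem,
\begin{equation}\label{macro}
2D_n(\theta)/n\geqslant\alpha_\tau(\theta)-o_p(1)\quad\text{uniformly in }\theta .
\end{equation}
Hence, with probability tending to one, minimizers of $D_n$ exist and lie in $K$. From now on $\hth$ is any measurable choice of one.

\begin{theorem}\label{th:first}
Under Assumption \ref{as:1}, $\mathrm{dist}(\hth,\Theta^*)\to0$ in probability. If $\tau<\pi^*$, then $2D_n(\hth)/\log n\to1/\kappa(\tau/\pi^*)$ in probability.
\end{theorem}

\begin{proof}
If $\tau=\pi^*$, then $\Theta^*$ is the zero set of $\alpha_\tau$, and \eqref{macro} suffices. Let $\tau<\pi^*$. The function $b(p)=1/\kappa(\tau/p)$ is continuous and strictly decreasing for $p>\tau$. For $\theta^*\in\Theta^*$ and $\rho>\tau/\pi^*$, we have $mF_{\theta^*}\leqslant\rho\Lambda$ for large $n$. So \eqref{sand}, \eqref{depoi} and Lemma \ref{lem:poi} give $2D_n(\hth)\leqslant(b(\pi^*)+o_p(1))\log n$.

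We claim that, if $p>\max\{\tau,\pi(\theta_1)\}$ and $0<\beta<b(p)$, then $\theta_1$ has a neighborhood on which $\inf\Delta_n\geqslant\beta\log n$ with probability tending to one. Covering $K$, with $p$ slightly above $\pi^*$, then gives the second assertion. Covering $\{\theta\in K:\mathrm{dist}(\theta,\Theta^*)\geqslant\delta\}$, with $p$ slightly below $\pi^*$, gives the first.

To prove the claim, take $\pi(\theta_1)<p_1<p_2<p$. The derivative of $H$ with respect to $F_{\theta_1}$ is below $p_1$ on a set of positive measure. By the differentiation theorem for measures, there are $\delta>0$ and a compact $E\subset\s X$ of positive measure such that $H((x,y))\leqslant p_1F_{\theta_1}((x,y))$ whenever $x\in E$ and $x<y<x+\delta$.

Let $\rho=\tau/p$ and $t=\beta\log n/\mu(\rho)$. Working from left to right, choose at least $cn/\log n$ disjoint intervals $I_j$ with left endpoints in $E$ and $F_{\theta_1}(I_j)=t/(np_2)$. For large $n$ we have $\Lambda(I_j)\leqslant t$, and $mF_\theta(I_j)\geqslant\rho t$ for all $\theta$ in a fixed neighborhood of $\theta_1$. If $N(I_j)\leqslant e^{-\kappa}t$, the deficit of $I_j$ is at least $\mu t=\beta\log n$ throughout that neighborhood. Under $P^*$ these events are independent. By Stirling's formula, each has probability at least
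$$\exp\{-t(1-e^{-\kappa}-\kappa e^{-\kappa})-o(t)\}=n^{-\kappa\beta-o(1)} .$$
Since $\kappa\beta<1$, the probability that none occurs tends to zero, and \eqref{depoi} completes the proof.
\end{proof}

\begin{remark}
Thus $\Theta^*=\{\theta_0\}$ is sufficient for consistency, and $\theta_0\in\Theta^*$ is necessary. Neither condition involves $\tau$. The identifiability condition of Xiong (2014, Assumption 5.11) says that $\pi(\theta)<\tau$ for all $\theta\neq\theta_0$. For the Cauchy location family it fails whenever $\tau<1-\epsilon$, even on clean data. Theorem \ref{th:first} still gives consistency there, for clean data and for every discrete $G$.
\end{remark}

\section{The rate and the limit law}\label{sec:second}

In this section we assume that $(l-m)/\sqrt n\to\infty$. We write
\begin{equation}\label{rate}
\rho=\frac ml,\qquad\kappa=\kappa(\rho),\qquad\mu=\mu(\rho),\qquad L=\log(l\kappa\mu),\qquad r=\frac{\rho L}{\mu}.
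\end{equation}
Then $L\to\infty$, $r\to\infty$ and $r^2/n\asymp L^2e^{-L}\to0$. We shall see that $1/r$ is the rate of convergence.

\subsection{Assumptions and the limit process}

Let $w(x)=-\log[F_0(x)(1-F_0(x))]$, so that $F_0\{w>t\}\leqslant4e^{-t}$.

\begin{assumption}\label{as:2}
The gradients in $\theta$ of $\log f_\theta(x)$ and $F_\theta(x)$ exist and are continuous on $\Theta\times\s X$. The score $S(x)=\nabla_\theta\log f_\theta(x)|_{\theta_0}$ satisfies $\|S\|\leqslant Cw$, and its law under $F_0$ gives no mass to any affine hyperplane. For $\theta$ near $\theta_0$ and all $x\in\s X$,
$$\log[f_\theta(x)/f_0(x)]\leqslant(\theta-\theta_0)'S(x)+C\|\theta-\theta_0\|^2 .$$
\end{assumption}

\begin{assumption}\label{as:3}
$\Theta^*=\{\theta_0\}$. There are disjoint open sets $\s C,\s C'\subset\s X$ with $F_0(\s C\cup\s C')=1$ such that $G(\s C)=0$ and $G$ has a positive continuous density on $\s C'$. (If $\epsilon=0$, take $\s C=\s X$ and $\s C'=\emptyset$.) The origin is interior to the convex hull of $S(\s C)$.
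\end{assumption}

Let $\{(x_i,y_i)\}$ be a Poisson process on $\s C\times\R$ with intensity $F_0(dx)\,e^{-y}dy$, and set
$$Z(v)=\sup_i\,[y_i+v'S(x_i)],\qquad M(v)=\int_{\s C}e^{v'S}dF_0 .$$
This is a max-stable process in the form of de Haan (1984). Let $\s V$ be the set of $v$ such that $v'S\leqslant\gamma w+c$ for some $\gamma<1$ and $c$. It is open and convex, it contains $0$, and $M$ is finite on it.

\begin{assumption}\label{as:4}
Almost surely, $Z(v)=\infty$ for all $v\notin\s V$.
\end{assumption}

\begin{remark}\label{rk:ex}
Assumption \ref{as:4} is void if $\|S\|=o(w)$ in the tails. This is so for the normal location family, and for the location and location-scale $t$ families, including the Cauchy. In these families all our assumptions hold for clean data and for every $G$ with finite support. For the normal location family they also hold if $G$ has a positive continuous density on a bounded interval and no mass elsewhere.

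The same $G$ are allowed when the normal variance is unknown. At $N(0,1)$ we have $S=(x,x^2-1)'$ and $\s V=\{v_2<1/2\}$. Assumption \ref{as:4} holds because $e^{x^2/2}$ is not $F_0$-integrable in either tail, so that $y_i+x_i^2/2$ is unbounded in both.
\end{remark}

For $v\in\s V$, let $P_v$ be the probability measure $e^{v'S}dF_0/M(v)$ on $\s C$.

\begin{lemma}\label{lem:law}
Under Assumptions \ref{as:1} and \ref{as:2}--\ref{as:4}, $Z$ almost surely has a unique minimizer $V$. It lies in $\s V$ and has density
\begin{equation}\label{dens}
p(v)=\frac{1}{q+1}E_v\Big[\,\big|\det(S_1-S_0,\ldots,S_q-S_0)\big|\ 1\{0\in\mathrm{conv}(S_0,\ldots,S_q)\}\Big],
\end{equation}
where $S_0,\ldots,S_q$ are the scores of independent draws from $P_v$. For $q=1$,
\begin{equation}\label{cdf}
P(V\leqslant v)=P_v(S>0).
\end{equation}
\end{lemma}

\begin{proof}
$Z$ is convex and lower semicontinuous, and $Z(0)<\infty$. The $x_i$ are dense in $\s C$, so $Z$ is coercive by Assumption \ref{as:3}. Hence a minimizer exists, and it lies in $\s V$.

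The number of $i$ with $y_i+v'S(x_i)>z$ is Poisson with mean $e^{-z}M(v)$. Apply this at the vertices of a polytope in $\s V$. It follows that on $\s V$ the function $Z$ is locally a maximum of finitely many affine functions. Almost surely, any $q$ of the $S(x_i)$ are linearly independent, any $q+1$ are affinely independent, and no $q+2$ of the affine functions agree at a point. At a minimizer, $0$ is a convex combination of the gradients of the functions attaining the maximum. So there are exactly $q+1$ of these, $0$ is interior to their simplex, and the minimizer is unique.

We count such $(q+1)$-tuples by the multivariate Mecke equation (Last and Penrose 2017, Theorem 4.4). Substitute $y_j=z-v'S(x_j)$ for $j=0,\ldots,q$. The Jacobian is the determinant in \eqref{dens}, and the intensity of the tuple contributes $e^{-(q+1)z}M(v)^{q+1}\prod_jP_v(dx_j)$. The probability that no other function exceeds $z$ at $v$ is $\exp(-e^{-z}M(v))$. Now \eqref{dens} follows from
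$$\frac{M^{q+1}}{(q+1)!}\int e^{-(q+1)z}\exp(-e^{-z}M)\,dz=\frac1{q+1}.$$
For $q=1$,
$$p(v)=E_v(S^+)P_v(S<0)+E_v(S^-)P_v(S>0)=\mathrm{Cov}_v(S,1\{S>0\})=\frac{d}{dv}P_v(S>0).$$
Since $p$ integrates to one and $0\leqslant P_v(S>0)\leqslant1$, we get \eqref{cdf}.
\end{proof}

\subsection{Localization and rounding}

Assumptions \ref{as:1}, \ref{as:2} and \ref{as:3} are in force in this subsection. By \eqref{tan},
$$\kappa(1-s/L)\leqslant\kappa(\rho e^{s/r})\leqslant\kappa(1-s/L+Cs^2/L^2)\qquad(|s|\leqslant L).$$
Lemma \ref{lem:poi} therefore has two consequences. First, fix $\gamma'<1$, and let $|s|\leqslant\gamma'L$ and $|z|\leqslant L/2$. Suppose that $\nu$ has no atoms and $\nu\leqslant\rho e^{s/r}\Lambda'$ on an interval $J$, for some measure $\Lambda'\leqslant\Lambda$. Then, for large $n$,
\begin{equation}\label{up}
P^*\big(\kappa\Delta(\nu,J)>L+z\big)\leqslant C\,\frac{\Lambda'(J)}{l}\,\exp\{s-z(1-s/L)\}.
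\end{equation}
Unless otherwise stated we take $\Lambda'=lF_0$. Second, if $|s|+|\log(T/l)|=o(\sqrt L)$, then
\begin{equation}\label{gum}
P\big(\kappa W_T(\rho e^{s/r})-L-\log(T/l)-s\leqslant z\big)\to\exp(-e^{-z}).
\end{equation}

A \emph{cell} is a compact interval of positive length contained in $\s C$. For a cell $J$, put $\xi_J(s)=\kappa\Delta(e^{s/r}mF_0,J)-L$.

\begin{lemma}\label{lem:cell}
For finitely many nonoverlapping cells, the variables $\xi_J(0)$ converge jointly in distribution to the variables $\max\{y_i:x_i\in J\}$. Furthermore, $\xi_J(s)=\xi_J(0)+s+o_p(1)$ uniformly for bounded $s$.
\end{lemma}

\begin{proof}
Cells contain no outliers. Replace the number of good observations by a Poisson variable with mean $le^{b/r}$. The cells become independent, and \eqref{gum} shows that $\xi_J(s)$ has the limiting distribution function $\exp(-F_0(J)e^{s-b-z})$. Since $r=o(\sqrt n)$, with probability tending to one the Poisson variable is above $l$ if $b>0$ and below $l$ if $b<0$. Deficits are monotone in the sample. Letting $b\to0$ proves the first assertion. It also shows that the limit law of $g_n(s)=\xi_J(s)-s$ does not depend on $s$.

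The function $g_n$ is convex. So, for $|s|\leqslant R\leqslant R'$,
$$|g_n(s)-g_n(0)|\leqslant(R/R')\max_\pm|g_n(\pm R')-g_n(0)| .$$
Let $n\to\infty$ and then $R'\to\infty$.
\end{proof}

For every compact subset of $\s V$ there are $\gamma\in(0,1)$ and $c_0>0$ such that, for large $n$, the measure
$$d\bar\nu=\exp\{(\gamma w+c_0)/r\}\,m\,dF_0$$
dominates $mF_{\theta_0+v/r}$ for all $v$ in that subset. This follows from Assumption \ref{as:2} on enclosing the subset in a polytope inside $\s V$. Given $\bar\nu$ and $z\in\R$, call an interval \emph{active} if its $\bar\nu$-deficit exceeds $(L+z)/\kappa$.

\begin{lemma}\label{lem:loc}
For each $\eta>0$ there is a finite union $Q$ of cells with the following property. Let $\s J$ be a finite family of nonoverlapping cells covering $Q$. For large $n$, with probability at least $1-\eta$, every active interval lies in a member of $\s J$, and every half-line has $\bar\nu$-deficit at most $L/(4\kappa)$.
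\end{lemma}

\begin{proof}
By \eqref{depoi} we may work under $P^*$. Define $\nu$ as $\bar\nu$, but with $\min(w,L)$ in place of $w$. The mass removed is at most
$$4m\int_L^\infty\big(e^{(\gamma t+c_0)/r}-1\big)e^{-t}dt=O(me^{-L}L/r)=O(1/\kappa).$$
So an active interval has $\nu$-deficit above $(L+z')/\kappa$ for a constant $z'$. We divide $\s X$ into pieces.

The sets $\{k<w\leqslant k+1\}$ for $k_0\leqslant k<\lceil L\rceil$, and $\{w>k\}$ for $k=\lceil L\rceil$, each consist of two intervals of $F_0$-mass at most $4e^{-k}$. Apply \eqref{up} with $s=\gamma\min(k+1,L)+c_0$. The probability that one of these pieces contains an active interval is at most $C\sum_{k\geqslant k_0}e^{-(1-\gamma)k}$. Fix $k_0$ so that this is small.

On the compact interval $\{w\leqslant k_0\}$, \eqref{up} applies with a fixed $s$. A subinterval $J$ thus contains an active interval with probability at most $CF_0(J)$. Choose finite unions $Q\subset\s C$ and $Q'\subset\s C'$ of compact intervals so that $\{w\leqslant k_0\}\setminus(Q\cup Q')$ has small $F_0$-mass. Its components then contain an active interval with small total probability.

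On $Q'$ the outliers raise the intensity by a fixed factor, so $\nu\leqslant\rho e^{-b}\Lambda$ there for some $b>0$ and large $n$. By \eqref{tan}, $\kappa(\rho e^{-b})\geqslant\kappa+c$. By Lemma \ref{lem:poi}(ii), the probability that $Q'$ contains an active interval is at most
$$Cn\exp\{-(\kappa+c)(L+z')/\kappa\}\leqslant C\kappa^{-2}e^{-cL/(2\kappa)}\to0 .$$

Finally, consider $\pm\infty$ and the $O(L)$ endpoints of all these pieces and of the members of $\s J$. We have $\nu\leqslant\rho'\Lambda$ everywhere, where $\rho'=\rho e^{(\gamma L+c_0)/r}$ and $\kappa(\rho')\geqslant(1-\gamma)\kappa/2$. By Lemma \ref{lem:poi}(i), outside an event of probability $O(Le^{-(1-\gamma)L/20})$, every interval with one of these points as an endpoint has $\nu$-deficit at most $L/(10\kappa)$. Every half-line, and every interval containing one of the points, then has $\bar\nu$-deficit at most $L/(5\kappa)+O(1/\kappa)\leqslant L/(4\kappa)$. Any other interval that meets $\s X$ lies in one piece or in one member of $\s J$.
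\end{proof}

When $\tau<1-\epsilon$, the rounding error in \eqref{sand} is as large as the fluctuations that determine $\hth$. The next lemma shows that minimizing over $\theta$ removes it. A shift of order $1/n$ leaves the large deficits almost unchanged, but aligns all of them with the integers at once.

\begin{lemma}\label{lem:round}
For each $v\in\s V$, $\ 2\inf_\theta D_n(\theta)\leqslant\Delta_n(\theta_0+v/r)+o_p(1)$.
\end{lemma}

\begin{proof}
Write $\theta_n=\theta_0+v/r$ and $\Delta=\Delta_n(\theta_n)$. Take $\bar\nu$ for a compact neighborhood of $v$, and fix $\eta>0$. By Lemma \ref{lem:cell} we can choose $z$ so that
\begin{equation}\label{level}
\Delta\geqslant(L+z)/\kappa+1
\end{equation}
with probability at least $1-\eta$ for large $n$. Take $Q$ from Lemma \ref{lem:loc}.

Call a cell \emph{occupied} if it contains an active interval. By \eqref{up}, a cell $J\subset Q$ is occupied with $P^*$-probability at most $C_0F_0(J)$, where $C_0$ does not depend on $J$. Nonoverlapping cells are independent under $P^*$. By the strong Markov property, applied when the first active interval is completed, $J$ contains two disjoint active intervals with $P^*$-probability at most $(C_0F_0(J))^2$. Fix an integer $k\geqslant C_0/\eta$.

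Let $a(x)$ be the derivative of $F_\theta(x)$ at $\theta_0$ in the first coordinate direction $e_1$. Its derivative in $x$ is $e_1'S\,f_0$, which is continuous and nonzero almost everywhere. So $a$ has no atoms under $F_0$. Hence, for $F_0^j$-almost every $(u_1,\ldots,u_j)$, the numbers $a(u_i)$ are linearly independent over the rationals. By Kronecker's theorem, the line $t\mapsto t\,(a(u_1),\ldots,a(u_j))$ is then dense in $(\R/\mathbb Z)^j$.

Let $E_{j,T}$ be the set of $u\in Q^j$ for which some $b\in(\R/\mathbb Z)^j$ satisfies
$$\max_i\mathrm{dist}\big(b_i+ta(u_i),\mathbb Z\big)\geqslant\eta\quad\text{for all }|t|\leqslant T .$$
By compactness of the torus, these sets are compact and decrease to a null set as $T\to\infty$. Fix $T$ with $\sum_{j\leqslant k}C_0^jF_0^j(E_{j,T})<\eta$.

Partition $Q$ into cells so finely that this inequality persists when $E_{j,T}$ is enlarged to the union of the products of cells that meet it. Require also that $\sum_J(C_0F_0(J))^2<\eta$, and that $a$ varies by less than $\eta/(2T)$ on each cell. Markov's inequality, union bounds and \eqref{depoi} show that the following hold with probability at least $1-12\eta$:
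\begin{itemize}
\item there are $j\leqslant k$ occupied cells, say $J_1,\ldots,J_j$;
\item their midpoints satisfy $(u_1,\ldots,u_j)\notin E_{j,T}$;
\item any two active intervals in the same cell intersect.
\end{itemize}
Suppose that these hold, together with \eqref{level} and the conclusion of Lemma \ref{lem:loc}.

If $(x,y)$ and $(x',y')$ are active intervals in $J_i$, then $x'<y$, and so $Y_{\theta_n}(y-)-Y_{\theta_n}(x')\leqslant\Delta$. Consequently there is a single number $b_i$ with
$$Y_{\theta_n}(y-)-\Delta/2\leqslant b_i\leqslant Y_{\theta_n}(x)+\Delta/2\quad\text{for all active }(x,y)\subset J_i .$$
Choose $|t|\leqslant T$ such that each $b_i+ta(u_i)$ is within $\eta$ of an integer. Put $\theta=\theta_n+te_1/m$ and $d=\Delta/2+3\eta$. For large $n$, $Y_\theta-Y_{\theta_n}$ is within $\eta$ of $ta(u_i)$ on $J_i$. Thus $[Y_\theta(y-)-d,\,Y_\theta(x)+d]$ contains an integer whenever $(x,y)$ is active. If $(x,y)$ is not active, this interval has length at least one, by \eqref{level} and $mF_\theta\leqslant\bar\nu$. Finally, $B_n(\theta)+1\leqslant L/(4\kappa)+1\leqslant d$. Lemma \ref{lem:hall} gives $2D_n(\theta)\leqslant\Delta+6\eta$, with probability at least $1-14\eta$.
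\end{proof}

\subsection{The limit theorem}

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{as:1} and \ref{as:2}--\ref{as:4} hold and that $(l-m)/\sqrt n\to\infty$. Then, with $r$ as in \eqref{rate},
$$r\,(\hth-\theta_0)\to V\quad\text{in distribution},$$
where $V$ has the density \eqref{dens}.
\end{theorem}

\begin{proof}
Put $V_n=r(\hth-\theta_0)$ and $Z_n(v)=\kappa\Delta_n(\theta_0+v/r)-L$. By \eqref{sand} and Lemma \ref{lem:round},
\begin{equation}\label{near}
Z_n(V_n)\leqslant Z_n(v)+o_p(1)\quad\text{for each }v\in\s V .
\end{equation}

We first prove tightness. By Assumption \ref{as:3} and compactness of the unit sphere, there are $c,\delta>0$ and finitely many cells such that
\begin{equation}\label{grow}
f_\theta\geqslant e^{c\|\theta-\theta_0\|}f_0\ \text{ on one of these cells whenever }\|\theta-\theta_0\|\leqslant\delta .
\end{equation}
For $R\leqslant\|v\|\leqslant\delta r$, Lemma \ref{lem:cell} then gives
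$$Z_n(v)\geqslant\min_J\xi_J(cR)=\min_J\xi_J(0)+cR+o_p(1).$$
By \eqref{up}, $Z_n(0)$ is bounded above in probability, and by Theorem \ref{th:first}, $\hth$ is consistent. So \eqref{near} yields $V_n=O_p(1)$.

Now fix a compact $\Gamma\subset\R^q$, a finite $\s U\subset\s V$, a number $z$, and $\eta>0$. Take $\bar\nu$ for $\s U$. Let $Q$ be any finite union of cells containing the set given by Lemma \ref{lem:loc}. Partition $Q$ into cells $J$, with midpoints $u_J$, on which $v'S$ varies by at most $\eta$ for all $v\in\Gamma\cup\s U$. Put
$$\tilde Z_n(v)=\max_J\,[\xi_J(0)+v'S(u_J)].$$
We have $r\log(f_{\theta_0+v/r}/f_0)\to v'S$ uniformly for $x\in Q$ and $v\in\Gamma\cup\s U$. By Lemma \ref{lem:cell}, $\max_J\kappa\Delta(mF_{\theta_0+v/r},J)-L$ is therefore uniformly within $\eta+o_p(1)$ of $\tilde Z_n(v)$. Hence $Z_n\geqslant\tilde Z_n-\eta-o_p(1)$ on $\Gamma$. On the event of Lemma \ref{lem:loc} we also have $Z_n\leqslant\max(z,\tilde Z_n)+\eta+o_p(1)$ on $\s U$. By \eqref{near},
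$$P(V_n\in\Gamma)\leqslant\eta+P\Big(\min_\Gamma\tilde Z_n\leqslant\max\big(z,\min_{\s U}\tilde Z_n\big)+3\eta\Big)+o(1).$$
By Lemma \ref{lem:cell}, $\tilde Z_n$ converges in distribution to a process that is within $\eta$ of $Z_Q(v)=\sup\{y_i+v'S(x_i):x_i\in Q\}$ on $\Gamma\cup\s U$. Since $Z_Q\leqslant Z$,
$$\limsup_{n\to\infty}P(V_n\in\Gamma)\leqslant\eta+P\Big(\min_\Gamma Z_Q\leqslant\max\big(z,\min_{\s U}Z\big)+5\eta\Big).$$
Let $Q\uparrow\s C$. The continuous functions $Z_Q$ increase to $Z$, so $\min_\Gamma Z_Q\uparrow\min_\Gamma Z$. Next let $\eta\downarrow0$ and $z\downarrow-\infty$, and let $\s U$ increase to a dense subset of $\s V$. By Lemma \ref{lem:law}, the right side tends to $P(\min_\Gamma Z\leqslant\min Z)=P(V\in\Gamma)$. Together with tightness, this proves the theorem.
\end{proof}

\begin{corollary}\label{cor:normal}
Let $F_\theta=N(\theta,1)$ and $(l-m)/\sqrt n\to\infty$. Suppose that there are no outliers or that $G$ has finite support. Then $r(\hth-\theta_0)\to N(0,1)$ in distribution. In particular:\\
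(i) if $m/l\to\rho_0<1$, then $(\log n)(\hth-\theta_0)\to N\big(0,\ \mu(\rho_0)^2/\rho_0^2\big)$;\\
(ii) if $k=l-m=o(n)$, then $(l/k)\log(k^2/l)\,(\hth-\theta_0)\to N(0,1)$.
\end{corollary}

\begin{proof}
Under $P_v$ the score is $N(v,1)$. So \eqref{cdf} is the standard normal distribution function. Parts (i) and (ii) follow from \eqref{kappa} and \eqref{rate}.
\end{proof}

Taking $\rho_0=1/2$ gives \eqref{head}. The normality comes from the exponential tilt in \eqref{cdf}, and other families have other limits. For clean exponential data with rate $\theta_0=1$, we have $S=1-x$ and $\s V=(-1,\infty)$. Assumption \ref{as:4} holds as in Remark \ref{rk:ex}, and $V+1$ is standard exponential.

\begin{remark}
For the fixed target $F_0$, \eqref{sand}, Lemma \ref{lem:poi} and Lemma \ref{lem:cell} give $2\kappa D_n(\theta_0)=L+O_p(1)$. So the smallest distance obtainable by deleting $k$ of $n$ clean points, with $\sqrt n\ll k\ll n$, is $(1+o_p(1))\log(k^2/n)/(4k)$. In this range that is the sharp form of the bound of Bilyk and Steinerberger (2025).
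\end{remark}

\subsection{Normal outliers}

Xiong (2014) simulated $N(0,1)$ data with three kinds of outliers: a point mass, a normal law of small variance, and a normal law of large variance. Corollary \ref{cor:normal} covers the first kind. The other two leave no interval free of outliers, and they behave differently.

\begin{proposition}
Let $F_\theta=N(\theta,1)$, $\theta_0=0$, $G=N(a,\sigma^2)$, $\epsilon>0$ and $\tau<1-\epsilon$.\\
(i) If $\sigma\geqslant1$, then $\Theta^*$ is the set of maximizers of the density $h$ of $H$, and $\hth$ is consistent if and only if $a=0$.\\
(ii) If $0<\sigma<1$, then $r\hth\to a/(1-\sigma^2)$ in probability.
\end{proposition}

\begin{proof}
(i) We have $\pi(\theta)=\inf_x h(x)/f_\theta(x)\leqslant h(\theta)/f_0(0)$. For $\sigma\geqslant1$ the function $\log(h/f_\theta)$ is convex in $x$, so equality holds when $h'(\theta)=0$. This identifies $\Theta^*$. If $a=0$, then $\Theta^*=\{0\}$, and otherwise $h'(0)\neq0$. Apply Theorem \ref{th:first}.

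(ii) Comparing tails gives $\pi(\theta)=0$ for $\theta\neq0$, so $\hth$ is consistent. Put $x_0=a/(1-\sigma^2)$, $\beta=\sigma^{-2}-1$ and $R=(2\log r/\beta)^{1/2}$. Then $m\,dF_{v/r}=\rho e^{s_v/r}d\Lambda$, where
$$s_v(x)=vx-\frac{v^2}{2r}-r\log\big(1+c_ne^{-\beta(x-x_0)^2/2}\big)$$
and $c_n$ has a positive finite limit. Fix $\eta>0$.

On $J=x_0+[R,R+1]$ we have $s_v\geqslant(x_0+\eta)R-O(1)$ for all $v\in[x_0+\eta,r]$. Also $\log(\Lambda(J)/l)=-R^2/2-x_0R+O(\log R)$. The interval $x_0-[R,R+1]$ plays the same role for $v\in[-r,x_0-\eta]$. So \eqref{gum} and \eqref{depoi} give
\begin{equation}\label{far}
Z_n(v)\geqslant-R^2/2+\eta R-O_p(\log R)\quad\text{uniformly for }|v-x_0|\geqslant\eta,\ |v|\leqslant r .
\end{equation}

Now take $v=x_0$ and $z=-R^2/2+\eta R/2$. On $\{|x-x_0|<R-\eta/3\}$ we have $s_v\leqslant-R^3$ for large $n$. There the bound \eqref{up}, with $\Lambda'=\Lambda$, tends to zero. Divide the rest of $\{|x-x_0|\leqslant2\sqrt{\log n}\}$ into intervals of length at most one; what remains has $mF_{v/r}$-mass $o(1)$. Since $r\log(f_{v/r}/f_0)\leqslant x_0x$, the bounds \eqref{up} for these intervals sum to at most
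$$Ce^{-z}\int_{|x-x_0|\geqslant R-\eta/3}e^{x_0x}\,dF_0(x)\leqslant Ce^{-\eta R/6}\to0 .$$
Half-lines and intervals containing a division point are handled by Lemma \ref{lem:poi}(i), as in Lemma \ref{lem:loc}. By \eqref{sand}, $Z_n(r\hth)\leqslant z+\kappa$ with probability tending to one. Comparing with \eqref{far} gives $P(|r\hth-x_0|\geqslant\eta)\to0$.
\end{proof}

\section{Failure of the better solution principle, and a remedy}\label{sec:bsp}

Assumptions \ref{as:1} and \ref{as:2}--\ref{as:4} hold throughout this section, but $l-m$ is no longer restricted.

\begin{lemma}\label{lem:lin}
There is $c>0$ such that, uniformly in $\theta$ and in nonempty $\s A$ of any size,
$$cn\min(1,\|\theta-\theta_0\|)\leqslant2|\s A|\,\dK(\hat H_{\s A},F_\theta)+(l-|\s A|)^++O_p(\sqrt n).$$
\end{lemma}

\begin{proof}
For large $n$,
\begin{equation}\label{lin}
\sup_I\,[lF_\theta(I)-\Lambda(I)]\geqslant cn\min(1,\|\theta-\theta_0\|).
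\end{equation}
Near $\theta_0$ this follows from \eqref{grow}, since $\Lambda=lF_0$ on cells. Away from $\theta_0$ it holds because $\pi(\theta)<\pi(\theta_0)=1-\epsilon$, so that $\alpha_{1-\epsilon}$ is bounded away from zero. Combine \eqref{lin} with $\sup_I|N(I)-\Lambda(I)|=O_p(\sqrt n)$ and $|\s A|F_\theta(I)-N(I)\leqslant2|\s A|\,\dK(\hat H_{\s A},F_\theta)$.
\end{proof}

In his simulations, Xiong (2014) approximated \eqref{prob} by the best of $B$ subsamples of size $m$ drawn independently of the data. Let $\hth_B$ be the resulting estimator. The global solution is always at least as good in objective value.

\begin{theorem}\label{th:bsp}
(i) $\hth-\theta_0=O_p(n^{-1/2})$ if and only if $l-m=O(\sqrt n)$.\\
(ii) Let $\epsilon=0$, $\tau<1$ and $\log B=o(n/\log^2n)$. Then there are numbers $a_n$ such that
$$P(\|\hth_B-\theta_0\|\leqslant a_n)\to1\qquad\text{and}\qquad P(\|\hth-\theta_0\|\leqslant a_n)\to0 .$$
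\end{theorem}

\begin{proof}
(i) Sufficiency follows from Lemma \ref{lem:lin} and $D_n(\theta_0)=O_p(\sqrt n)$. If $(l-m)/\sqrt n\to\infty$ along a subsequence, apply Theorem \ref{th:main} there, and recall that $r=o(\sqrt n)$ and $P(V=0)=0$.

(ii) By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound, all $B$ empirical distributions are within $O_p(\delta_n)$ of $F_0$, where $\delta_n^2=\log(2B)/n$. Hence $\dK(F_{\hth_B},F_0)=O_p(\delta_n)$. By \eqref{lin} with $\Lambda=nF_0$, we get $\hth_B-\theta_0=O_p(\delta_n)$. Take $\delta_n\ll a_n\ll1/\log n$ and apply Theorem \ref{th:main}.
\end{proof}

So BSP fails for \eqref{prob} when the property of interest is estimation accuracy, and a random search of realistic size will not reveal the failure. Xiong's separation theorem for \eqref{prob} concerns a different property, the share of outliers in the subsample.

Part (i) calls for $m$ within $O(\sqrt n)$ of the unknown $l$. The data can supply such an $m$ if the objective and the constraint exchange roles. Let $(\tilde{\s A},\tilde\theta)$ solve
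\begin{equation}\label{fix}
\max_{\s A,\theta}\ |\s A|\quad\text{subject to}\quad|\s A|\,\dK(\hat H_{\s A},F_\theta)\leqslant\sqrt n .
\end{equation}
The idea of trimming only until the model fits underlies the indices of Rudas, Clogg, and Lindsay (1994) and del Barrio, Inouzhe, and Matr\'an (2020).

\begin{theorem}\label{th:fix}
$\tilde\theta-\theta_0=O_p(n^{-1/2})$.
\end{theorem}

\begin{proof}
For $b\geqslant1$ let $m'=l-\lceil b\sqrt n\rceil$. Apply \eqref{sand} and Lemma \ref{lem:poi}(i),(ii) at $\theta_0$, with $m'$ in place of $m$, $\rho=m'/l$ and $T=l$. Here $\kappa\asymp1-\rho\asymp b/\sqrt n$. So for large $n$ some subsample of size $m'$ is feasible in \eqref{fix}, except with probability at most $Cb^2e^{-cb}$. Hence $(l-|\tilde{\s A}|)^+=O_p(\sqrt n)$, and Lemma \ref{lem:lin} completes the proof.
\end{proof}

Lemma \ref{lem:lin} also bounds the error of every feasible solution of \eqref{fix}, and the bound is nonincreasing in $|\s A|$. For this problem, a better solution never has a worse guarantee.

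\section{Discussion}\label{sec:dis}

\subsection{Summary}
The solution of \eqref{prob} is governed by the largest local shortages of data. To first order, they select the model distribution of largest mixture weight. To second order, $q+1$ of them determine the estimate, which gives the rate $1/r$ and the law \eqref{dens}. This rate moves from $n^{-1/2}$ to $1/\log n$ as $l-m$ grows from order $\sqrt n$ to order $n$. The cautious choice $m\approx n/2$ is therefore very costly, and \eqref{fix} avoids the cost without knowledge of $\epsilon$.

\subsection{Limitations}
Our results are univariate and hold in probability or in distribution, whereas Xiong's consistency result is multivariate and almost sure. They hold for each fixed $G$ and are not uniform in $G$. In particular, Theorem \ref{th:fix} relies on the clean region in Assumption \ref{as:3} and is not a minimax statement. We have not bounded the error of the approximation in Theorem \ref{th:main}, which may be appreciable for small $n$.

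\subsection{Future directions}
Lemma \ref{lem:hall} uses the order of the real line. In higher dimensions the objective is also limited by the discrepancy of the best deterministic point sets, and we do not know the rate of $\hth$. It would also be useful to know whether integrated distances, such as the Cram\'er--von Mises distance, keep a polynomial rate by averaging over many shortages.

\vspace{6mm}\noindent{\Large\bf References}
\begin{description}
\item{} \'Alvarez-Esteban, P. C., del Barrio, E., Cuesta-Albertos, J. A., and Matr\'an, C. (2012). Similarity of samples and trimming. \textit{Bernoulli} {\bf 18} 606--634.
\item{} Bilyk, D. and Steinerberger, S. (2025). Regularizing random points by deleting a few. arXiv:2501.13813.
\item{} Butler, R. W., Davies, P. L., and Jhun, M. (1993). Asymptotics for the minimum covariance determinant estimator. \textit{The Annals of Statistics} {\bf 21} 1385--1400.
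\item{} de Haan, L. (1984). A spectral representation for max-stable processes. \textit{The Annals of Probability} {\bf 12} 1194--1204.
\item{} del Barrio, E., Inouzhe, H., and Matr\'an, C. (2020). On approximate validation of models: a Kolmogorov--Smirnov-based approach. \textit{TEST} {\bf 29} 938--965. arXiv:1903.08687.
\item{} del Barrio, E. and Matr\'an, C. (2013). Rates of convergence for partial mass problems. \textit{Probability Theory and Related Fields} {\bf 155} 521--542.
\item{} Dwivedi, R., Feldheim, O. N., Gurel-Gurevich, O., and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. \textit{Probability Theory and Related Fields} {\bf 174} 103--131.
\item{} Iglehart, D. L. (1972). Extreme values in the GI/G/1 queue. \textit{The Annals of Mathematical Statistics} {\bf 43} 627--635.
\item{} Karlin, S. and Dembo, A. (1992). Limit distributions of maximal segmental score among Markov-dependent partial sums. \textit{Advances in Applied Probability} {\bf 24} 113--140.
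\item{} Kim, J. and Pollard, D. (1990). Cube root asymptotics. \textit{The Annals of Statistics} {\bf 18} 191--219.
\item{} Last, G. and Penrose, M. (2017). \textit{Lectures on the Poisson Process}. Cambridge University Press, Cambridge.
\item{} Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
\item{} Pollard, D. (1980). The minimum distance method of testing. \textit{Metrika} {\bf 27} 43--70.
\item{} Rudas, T., Clogg, C. C., and Lindsay, B. G. (1994). A new index of fit based on mixture methods for the analysis of contingency tables. \textit{Journal of the Royal Statistical Society, Ser. B} {\bf 56} 623--639.
\item{} Xiong, S. (2014). Better solution principle: a facet of concordance between optimization and statistics. arXiv:1402.3748.
\end{description}

\end{document}
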